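# How Much Smoothness Does Polylogarithmic Log-Concave Sampling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of strongly log-concave sampling depends on the order of smoothness. Consider potentials on $\mathbb R^d$ with condition number 2 and a known minimizer, whose derivatives of orders $3,\dots,K$ have Frobenius norm at most $\sqrt d$, the scale of a product measure. Let $Q_K(d)$ be the number of first-order queries needed for total variation error $1/10$.

We prove that $Q_K(d)$ is polylogarithmic if and only if $K=\Omega(\log d/\log\log d)$. In that case polylogarithmic depth and near-linear memory also suffice. Below the threshold,
$$\log Q_K(d)=\min\{\sqrt{\log d},\ (\log d)/K\}^{1+o(1)},$$
where the upper bound in the first branch is due to Zou and Wang.

Our upper bound rests on a regularity theorem for Hamiltonian dynamics. At fixed condition number, a Frobenius bound $L_F$ on the single derivative $D^KU$ lets a Picard–Lagrange sampler reach $W_2$ error $\varepsilon$ with $\widetilde O\big(K^2(1+(L_F/\varepsilon)^{1/(K-1)})\big)$ processors. The lower bound applies to all randomized algorithms with exact first-order queries.

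## 1 Introduction

The task is to draw an approximate sample from
$$\pi(dx)\propto e^{-U(x)}dx,\qquad x\in\mathbb R^d,$$
where $U$ is smooth and strongly convex. Picard iteration does this in polylogarithmically many rounds, but its standard guarantees call for polynomially many processors, each storing a point of $\mathbb R^d$.

Mahajan, Zhang, Liang and Liu (2025) proposed trading smoothness for processors. With derivatives up to order $K$ bounded in tensor spectral norm, they use $\widetilde O(\sqrt d\,\varepsilon^{-1/(K-1)})$ processors. For ridge-separable potentials with very few ridges, $\sqrt d$ improves to $d^{1/(2K-2)}$. Without extra smoothness, the query complexity is now known to be $\exp((\log d)^{1/2+o(1)})$ (Zou and Wang, 2026). Some assumption is therefore needed for depth and processor count to be polylogarithmic together.

> *How many bounded derivatives make this possible, and how much do fewer derivatives help?*

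Our contributions are the following.

- **A sharp threshold.** At condition number 2 and under Frobenius bounds of size $\sqrt d$, order $\log d/\log\log d$ is necessary and sufficient for polylogarithmic cost, up to constant factors.
- **A phase transition.** In the same class, the first $\sqrt{\log d}$ derivatives leave the complexity at $\exp((\log d)^{1/2+o(1)})$. From there to the threshold, a rate of the form $d^{O(1/K)}$ is optimal up to a factor $O(\log\log d)$ in the exponent.
- **A sampler that needs one higher derivative bound.** The rate $d^{1/(2K-2)}\varepsilon^{-1/(K-1)}$ holds for every well-conditioned potential with $\|D^KU\|_F=O(\sqrt d)$. It requires neither ridge structure nor bounds on intermediate derivatives.

**Table 1.** Space complexity for $W_2$ error $\varepsilon$ at fixed condition number and fixed $K\ge3$. Every row has polylogarithmic adaptive complexity.

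| Result | Additional assumption | Space |
|---|---|---|
| Shen and Lee (2019) | none | $\widetilde O(d^{3/2}/\varepsilon)$ |
| Mahajan et al. (2025) | spectral bounds up to order $K$ | $\widetilde O(d^{3/2}\varepsilon^{-\frac1{K-1}})$ |
| Mahajan et al. (2025) | $r$ smooth ridges | $\widetilde O(d\max\{\sqrt r,d^{\frac1{2K-2}}\}\varepsilon^{-\frac1{K-1}})$ |
| Theorem 2 | $\lVert D^KU\rVert_F=O(\sqrt d)$ | $\widetilde O(d^{1+\frac1{2K-2}}\varepsilon^{-\frac1{K-1}})$ |
| Remark 2(b) | $r$ smooth ridges | $\widetilde O(d\,r^{\frac1{2K-2}}\varepsilon^{-\frac1{K-1}})$ |
| Remark 2(c) | analytic network of fixed depth, bounded layers | $\widetilde O(d)$ |

### 1.1 Related work

The closest algorithm is that of Mahajan et al. (2025). We keep their blockwise interpolation and Picard iteration and apply them to Hamiltonian dynamics, as in the collocation method of Lee, Song and Vempala (2018). Other high-order samplers appear in Mou et al. (2021) and Dang et al. (2025). For parallel sampling without extra smoothness, see Shen and Lee (2019), Anari et al. (2024), and the depth lower bound of Dogariu (2026).

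Zhang, Altschuler and Chewi (2026) obtain $d^{1/4}$ complexity for Frobenius-Lipschitz Hessians. Chen, Chewi, Lu and Zhang (2026) analyze Picard HMC for a Gaussian-smoothed target, for which they establish derivative bounds at every order, including dimension-free bounds after contracting one index. Our regularity theorem assumes no bound of that second kind beyond the Hessian.

For general well-conditioned targets, OpenAI (2026) proved a $d^{o(1)}$ upper bound. Zhou and Suzuki (2026) proved a superpolylogarithmic lower bound, and Zou and Wang (2026) determined the exponent $1/2$.

Our lower bound builds on the last two papers. Gated Gaussian fields, the tilting argument, tangential conditioning and the binary recursion come from Zhou and Suzuki. Flat test functions, a heavy spectral tail and the restriction inequality behind Lemma 10 come from Zou and Wang. We add uniform Frobenius estimates at growing order, and a tunable test polynomial whose accuracy increases from level to level. Near the threshold, this polynomial permits a constant ratio between successive scales, which is what makes the threshold sharp.

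### 1.2 Organization

Section 2 gives the setting and Section 3 the algorithm. Section 4 states the results and outlines the proofs, and Section 5 discusses their limits. Full proofs are in the appendix.

## 2 Preliminaries

**Definition 1 (Complexity measures).** A first-order query at $x$ returns $(U(x),\nabla U(x))$ exactly. Adaptive complexity is the number of rounds of simultaneous queries. Width is the largest number of queries in one round. Space is measured in words.

**Definition 2 (Tensor norms).** For a $k$-tensor $T$, the norm $\|T\|_F$ is the Euclidean norm of its entries, and $\|T\|_{\rm tsr}=\sup_{|u_i|=1}|T[u_1,\dots,u_k]|$. They satisfy $\|T\|_F\le d^{(k-1)/2}\|T\|_{\rm tsr}$.

**Assumption 1 (Strong convexity and smoothness).** $U\in C^2$, $\kappa^{-1}I\preceq\nabla^2U\preceq I$, $U(0)=0$ and $\nabla U(0)=0$.

**Assumption 2 (Frobenius smoothness).** For some $K\ge2$, $U\in C^K$ and $\sup_x\|D^KU(x)\|_F\le L_F$.

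**Definition 3 (Minimax complexity).** For $K\ge3$, let $\mathcal U_K(d)$ consist of the $C^\infty$ potentials that satisfy Assumption 1 with $\kappa=2$ and
$$\sup_x\|D^kU(x)\|_F\le\sqrt d,\qquad 3\le k\le K.$$
Let $Q_K(d)$ be the least $q$ for which some randomized algorithm, making at most $q$ queries, has total variation error at most $1/10$ on all of $\mathcal U_K(d)$.

**Notation.** We write $\ell=\log d$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, with $\|Z\|=\|Z\|_2$. The constants $c,C>0$ are absolute. The notation $\widetilde O$ hides powers of $\log(d/\varepsilon)$.

## 3 Hamiltonian dynamics and its discretization

Let $\Phi_t$ be the flow of
$$\dot x=v,\qquad \dot v=-\nabla U(x).$$
It preserves $\mu=\pi\otimes N(0,I)$ and is $e^{|t|}$-Lipschitz. The maps $g\mapsto g\circ\Phi_t$ form a unitary group on $L^2(\mu)$, with skew-adjoint generator
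$$A=v\cdot\nabla_x-\nabla U\cdot\nabla_v.$$
Operators act on vector-valued functions componentwise.

### 3.1 Discretization

Set $h=1/2$ and cut $[0,h]$ into $M$ blocks of length $\Delta=h/M$. Place $m$ Gauss–Legendre nodes in each block, and call all the nodes $t_1,\dots,t_{Mm}$. Let $\mathcal I$ be blockwise Lagrange interpolation. For initial data $(x,v)$ and node values $z=(z_j)$, define
$$\mathcal T[z](t)=x+tv-\int_0^t(t-s)\,\mathcal I[(\nabla U(z_j))_j](s)\,ds.\tag{1}$$

**Algorithm 1 (Blockwise Picard HMC).** Start from $x=0$. Repeat the following $N$ times, then return $x$.

1. Draw $v\sim N(0,I)$ and set $z_j=x$ for all $j$.
2. Repeat $\nu$ times: replace every $z_j$ by $\mathcal T[z](t_j)$, in parallel.
3. Replace $x$ by $\mathcal T[z](h)$.

The integrals in (1) can be assembled by prefix sums over blocks. The algorithm uses $N(\nu+1)$ rounds, width $Mm$ and $O(Mmd)$ words.

## 4 Main results

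**Theorem 1 (Complexity as a function of smoothness).** Let $d$ be sufficiently large.

(a) For $3\le K\le\ell$, we have $Q_K(d)\le C\ell^9d^{1/(K-1)}$.

(b) For $3\le K\le\ell/(160\log\ell)$, put $\lambda=\ell/K$. Then
$$\log Q_K(d)\ \ge\ c\min\left\{\sqrt{\frac{\ell}{\log\ell}},\ \frac{\lambda}{\log(\lambda/\log\ell)}\right\}.$$
The same lower bound holds for $W_2$ error 1.

(c) For any sequence $K=K(d)\ge3$,
$$Q_K(d)\le(\log d)^{O(1)}\quad\Longleftrightarrow\quad\liminf_{d\to\infty}\frac{K\log\log d}{\log d}>0.$$
When this holds, $O(\log^2d)$ rounds and $d(\log d)^{O(1)}$ words suffice.

(d) Replace the Frobenius bounds in Definition 3 by $\sup_x\|D^kU\|_{\rm tsr}\le1$ for all $3\le k\le\ell$. Then $\exp(c\sqrt{\ell/\log\ell})$ queries are necessary.

**Remark 1.** Zou and Wang (2026, Theorem 1) show that $\exp(C\sqrt{\ell\log\ell})$ queries suffice for total variation error $1/10$, for smooth potentials with Hessian between $I$ and $2I$ and a known minimizer. After rescaling, this applies to $\mathcal U_K(d)$. Together with (a) and (b), it gives
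$$\log Q_K(d)=\min\{\sqrt\ell,\ \ell/K\}^{1+o(1)}$$
throughout the range of (b). For $K\asymp(\log d)^\alpha$ with $0\le\alpha<1$, this reads
$$Q_K(d)=\exp\big((\log d)^{\min\{1/2,\,1-\alpha\}+o(1)}\big).$$
This remark is our only use of their theorem.

**Theorem 2 (Parallel sampling under one Frobenius bound).** Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1)$ and $\ell_\varepsilon=\log(e\kappa d/\varepsilon)$. With suitable parameters, Algorithm 1 has $W_2$ error at most $\varepsilon$, adaptive complexity $O(\kappa\ell_\varepsilon^2)$, and width
$$O\Big(K^2\ell_\varepsilon^5\big[1+(\kappa L_F/\varepsilon)^{1/(K-1)}\big]\Big).$$

**Remark 2 (Examples).** Suppose Assumption 1 holds with fixed $\kappa$. Appendix C.3 verifies (b) and (c).

(a) If $\|D^KU\|_{\rm tsr}=O(1)$, then $L_F=O(d^{(K-1)/2})$. This recovers the width $\widetilde O(\sqrt d\,\varepsilon^{-1/(K-1)})$ of Mahajan et al.

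(b) Let $U$ be a quadratic plus $\sum_{i\le r}\phi_i(\theta_i^\top x)$. Suppose the $\theta_i$ are unit vectors whose Gram matrix has norm $O(1)$, and $|\phi_i^{(K)}|=O(1)$ for a fixed $K\ge3$. Then $L_F=O(\sqrt r)$.

(c) Let $U$ be a quadratic plus $\langle a,F(x)\rangle$, where $|a|\le d^{O(1)}$ and $F$ composes a fixed number of layers $x\mapsto\sigma(Wx+b)$. Suppose $\|W\|_{\rm op}=O(1)$ and $|\sigma^{(k)}|\le C^kk!$ for $k\ge1$, as for tanh or softplus. Then polylogarithmic width suffices, whatever the layer sizes.

Theorem 2 follows from the next result, which says that the force along a stationary trajectory is nearly band-limited.

**Theorem 3 (Regularity in time).** Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$, and let $m$ be a multiple of 4 with $2^{-m}\sqrt d\le\delta/8$. There exist an explicit number $B$ with
$$2m\le B\le CK^2m^4\big[1+(L_F/\delta)^{1/(K-1)}\big]$$
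and a function $g\in\operatorname{Dom}(A^m)$ such that, in $L^2(\mu;\mathbb R^d)$,
$$\|\nabla U-g\|\le\delta,\qquad\|A^mg\|\le B^m\delta.$$

**Proof overview.** Expanding $A^k\nabla U$ by the chain rule produces traces and intermediate derivatives, and bounding these separately costs powers of $d$. We instead condition on a noisy observation of the position. Under the conditional law, $\nabla U$ is close to a polynomial, and polynomials satisfy a dimension-free Bernstein inequality.

A leave-one-out argument shows that $A$ preserves this closeness if the observation is made slightly more precise. One error term still contains a Jacobian whose Frobenius norm may be of order $\sqrt d$. A resolvent identity compares it with the Jacobian of a time average of the true flow, which is controlled in operator norm.

For the lower bound, we hide $J$ random fields at geometrically spaced length scales, each visible only where the finer fields pass a test. Passing all tests forces $2^J$ distinct queries. Each additional derivative costs only the inverse of the finest scale, measured in units of $\sqrt{\text{dimension}}$, times logarithms. This allows $J$ to be nearly $(\log d)/K$ once $K\ge\sqrt{\log d}$.

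## 5 Discussion

Both the order of smoothness and the choice of norm matter. Spectral bounds up to order $\log d$ leave the exponent $1/2$ unchanged. Frobenius bounds begin to lower it near order $\sqrt{\log d}$ and give polylogarithmic cost at order $\log d/\log\log d$.

There are three limitations. First, a factor of up to $\log\log d$ separates the bounds on $\log Q_K$, and we do not determine whether $Q_K=d^{\Theta(1/K)}$ in the second phase. Second, for fixed $K$ and $L_F=\sqrt d$, Algorithm 1 uses asymptotically more queries than the general subpolynomial samplers. It improves on their known query bounds when $K\ge\sqrt{\log d}$ or when $L_F$ is small enough. Third, we have not optimized the dependence on $\kappa$.

## Appendix roadmap

Appendix A develops local polynomial approximation. Appendix B proves Theorem 3, and Appendix C proves Theorem 2. Appendix D constructs the hard potentials, and Appendix E shows that algorithms fail on them. Appendix F completes the proof of Theorem 1.

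## A Local polynomial approximation

### A.1 Inequalities for log-concave measures

Let $\varpi\propto e^{-\mathcal V}$ with $\alpha I\preceq\nabla^2\mathcal V\preceq\beta I$ and $\alpha>0$. Write $\nabla^*u=\nabla\mathcal V\cdot u-\operatorname{div}u$. For smooth $u$ whose derivatives grow polynomially, integration by parts gives
$$\|\nabla^*u\|^2=\mathbb E\operatorname{tr}(\nabla u\nabla u)+\mathbb E\langle u,\nabla^2\mathcal V\,u\rangle\le\|\nabla u\|^2+\beta\|u\|^2.\tag{2}$$
The log-Sobolev moment inequality of Aida and Stroock (1994), applied to $|G|$, gives for tensor-valued $G$ and $p\ge2$
$$\|G\|_p^2\le\|G\|^2+\frac{p-2}{\alpha}\|\nabla G\|_p^2.\tag{3}$$
By the Poincaré inequality, it follows that $\|G\|_p\le\sqrt{p/\alpha}\,\|\nabla G\|_p$ when $\mathbb EG=0$.

**Lemma 4.** (a) A tensor-valued polynomial $P$ of degree at most $n$ satisfies $\|\nabla P\|\le\sqrt{n\beta}\,\|P\|$ under $\varpi$.

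(b) Let $e(x,v)$ be smooth, with polynomially growing derivatives, and polynomial of degree at most $n$ in $v$. Under $\varpi\otimes N(0,I)$,
$$\|(v\cdot\nabla_x-\nabla\mathcal V\cdot\nabla_v)e\|\le2\sqrt{n+1}\,\big(\|\nabla_xe\|+\sqrt\beta\,\|e\|\big).$$

*Proof.* (a) Induct on $n$. By (2) and the inductive hypothesis for $\nabla P$, we have $\|\nabla^*\nabla P\|^2\le n\beta\|\nabla P\|^2$. Now use $\|\nabla P\|^2=\langle P,\nabla^*\nabla P\rangle$.

(b) The operator equals $\nabla_v^*\nabla_x-\nabla_x^*\nabla_v$. Apply (2) to each term, and remove the $v$-derivatives using (a) for the Gaussian. ∎

### A.2 Noisy observations

Let $(X,V)\sim\mu$ and $f=\nabla U$. As in stochastic localization (Eldan, 2013), an *observation of precision* $\tau$ is $Y=X+\tau^{-1/2}\xi$, with $\xi$ an independent standard Gaussian. Given $Y=y$, the law of $X$ is
$$\pi_y^\tau\propto\exp\big(-U(x)-\tfrac\tau2|x-y|^2\big).$$
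For $\tau\ge1$, its potential has Hessian between $\tau I$ and $2\tau I$.

A *local polynomial of type* $(\tau,n)$ is a random variable $P=P_Y(X,V)$. Here each $P_y$ is an $\mathbb R^d$-valued polynomial of degree at most $n$, with coefficients measurable in $y$. Let $\operatorname{dist}_{\tau,n}(\psi)$ be the $L^2$ distance from $\psi(X,V)$ to such variables.

This distance is unchanged if the coefficients may depend on several observations with independent noises and total precision $\tau$. Indeed, the conditional law of $(X,V)$ depends only on their precision-weighted mean.

Choose the polynomial $Q_y(x)$ of degree at most $K-2$ for which $D^j(f-Q_y)$ has $\pi_y^\tau$-mean zero for every $j\le K-2$. It is determined successively from the top degree down. Iterating the centered form of (3), as in Adamczak and Wolff (2015), gives
$$\|f-Q_y\|_{L^p(\pi_y^\tau)}\le(p/\tau)^{(K-1)/2}L_F.\tag{4}$$

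After scaling $x$ by $\sqrt\tau$, the measure $\pi_y^\tau\otimes N(0,I)$ has $\alpha=1$ and $\beta=2$. Iterating (3) and using Lemma 4(a), every polynomial $G$ of degree at most $n$, with $n\ge1$, satisfies under this measure
$$\|G\|_4^2\le\sum_{j=0}^n(4n)^j\|G\|^2\le(5n)^n\|G\|^2.\tag{5}$$

**Lemma 5 (Gluing).** Let $\tau,n\ge1$, and let $P$ have type $(\tau,n)$ and bounded coefficients. Put $\varphi(X,V)=\mathbb E[P\mid X,V]$ and $\epsilon=\|P-\varphi\|$. With $\nabla_xP$ taken at fixed $y$,
$$\|\nabla_x\varphi-\nabla_xP\|\le4\sqrt{n\tau}\,\epsilon,\qquad\|A\varphi\|\le19n\sqrt\tau\,\|P\|.$$

*Proof.* The coefficients of $\varphi$ are Gaussian convolutions of bounded functions. So $\varphi$ is smooth, has polynomially growing derivatives, and has degree at most $n$ in $v$. In particular it lies in $\operatorname{Dom}(A)$.

Differentiating the Gaussian kernel gives
$$\nabla_x\varphi=\mathbb E[\nabla_xP\mid X,V]+\sqrt\tau\,\mathbb E[(P-\varphi)\otimes\xi\mid X,V].$$
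The second term has norm at most $\sqrt\tau\epsilon$ by Bessel's inequality.

Let $Y'$ be a second observation of precision $\tau$. Given $(Y,Y')$, the potential of $X$ has Hessian at most $3\tau I$. Jensen's inequality and Lemma 4(a) yield
$$\|\nabla_xP-\mathbb E[\nabla_xP\mid X,V]\|\le\|\nabla_x(P_Y-P_{Y'})\|\le\sqrt{3n\tau}\,\|P_Y-P_{Y'}\|=\sqrt{6n\tau}\,\epsilon.$$
This proves the first bound.

Since $\epsilon\le\|P\|$, we get $\|\nabla_x\varphi\|\le(4+\sqrt2)\sqrt{n\tau}\|P\|$. Lemma 4(b) for $\pi$ gives the second bound. ∎

**Lemma 6 (Jacobian splitting).** Let $\varphi\in L^2(\mu;\mathbb R^d)$ have degree at most $n$ in $v$, where $n\ge1$. Suppose $\|\varphi-g\|\le E$ for a function $g$ with Lipschitz constant $L$. Then $\nabla_v\varphi=Z_1+Z_2$, where $\|Z_1\|_{\rm op}\le2L$ pointwise and $\|Z_2\|\le2nE$.

*Proof.* Let $r=1/\cosh(1/n)$. By Chebyshev's extremal inequality, a univariate polynomial $p$ of degree at most $n$ satisfies $|p(1)|\le\cosh(1)\sup_{[-r,r]}|p|$. By Hahn–Banach there is a signed measure $\sigma$ on $[-r,r]$, of total variation at most 2, with $\int s^j\,d\sigma=1$ for $0\le j\le n$.

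Define the Mehler operator $\mathcal M_su(x,v)=\mathbb Eu(x,sv+\sqrt{1-s^2}\,\zeta)$, with $\zeta\sim N(0,I)$. It multiplies the Hermite component of degree $j$ by $s^j$. So $\mathcal R=\int\mathcal M_s\,d\sigma$ fixes $\varphi$.

Take $Z_1=\nabla_v\mathcal Rg$ and $Z_2=\nabla_v\mathcal R(\varphi-g)$. The first bound holds because $\mathcal M_s$ does not increase Lipschitz constants. The second follows from $js^{2j}\le s^2/(1-s^2)\le n^2$. ∎

## B Proof of Theorem 3

Set
$$n=(m+1)K,\qquad p=40n^2,\qquad\rho=\frac{\delta}{32(m+1)},$$
$$\tau_0=p\max\{1,(eL_F/\rho)^{2/(K-1)}\},\qquad B=100n\sqrt{m\tau_0}.$$
This $B$ obeys the stated bounds. For $0\le l\le m$, let
$$\tau_l=\tau_0(1+1/m)^l\le3\tau_0,\qquad n_l=(l+1)K\le n.$$
For $\tau\ge\tau_0$, the right side of (4) is at most $\rho/e$.

### B.1 Approximate derivatives along the flow

Put $T=A/B$ and $\psi_0=f$. Given $\psi_l$, choose $P_l$ of type $(\tau_l,n_l)$, with bounded coefficients, such that
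$$\|P_l\|\le\|\psi_l\|,\qquad\epsilon_l:=\|\psi_l-P_l\|\le\operatorname{dist}_{\tau_l,n_l}(\psi_l)+\rho.$$
To obtain it, project $\psi_l$ orthogonally for each $y$, and replace the result by zero wherever its coefficients exceed a sufficiently large bound. Then set
$$\varphi_l=\mathbb E[P_l\mid X,V],\qquad\psi_{l+1}=T\varphi_l.$$
Both $\|\varphi_l-\psi_l\|$ and $\|P_l-\varphi_l\|$ are at most $\epsilon_l$. By (4), $\epsilon_0\le2\rho$.

Since $\|f\|^2=\mathbb E\Delta U\le d$, Lemma 5 and the choice of $B$ give
$$\|\varphi_l\|\le\|P_l\|\le\|\psi_l\|\le2^{-l}\sqrt d.$$
Our task is to bound the finite quantity
$$E=\sum_{l=0}^m\epsilon_l+2^{-m}\sqrt d.$$

### B.2 Comparison with Lipschitz functions

Let $S=(1+T^m)^{-1}$. Since $T$ is skew-adjoint and $4\mid m$, the operators $ST^j$ extend to contractions for $0\le j\le m$.

**Lemma 7.** For $0\le l<m$, the function $g_l=ST^lf$ is $m$-Lipschitz, and $\|\varphi_l-g_l\|\le E$.

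*Proof.* Write $e_j=\varphi_j-\psi_j$. Telescoping downwards and upwards gives
$$S\varphi_l=ST^lf+\sum_{j=0}^lST^{l-j}e_j,\qquad ST^m\varphi_l=ST^l\varphi_m-\sum_{j=l+1}^mST^{m+l-j}e_j.$$
The two left sides add up to $\varphi_l$, which proves the norm bound.

For the Lipschitz bound, use the partial fraction expansion
$$\frac{z^l}{1+z^m}=\sum_{z_j^m=-1}\frac{c_j}{z-z_j},\qquad|c_j|=\frac1m,\qquad|\operatorname{Re}z_j|\ge\sin\frac\pi m\ge\frac2m.$$
For $\operatorname{Re}z>0$,
$$(z-T)^{-1}f=B\int_0^\infty e^{-Bzt}f\circ\Phi_t\,dt,$$
and the case $\operatorname{Re}z<0$ follows by reversing time. Each resolvent therefore maps $f$ to a function with Lipschitz constant at most $B/(2B/m-1)\le m$. Sum over $j$. ∎

### B.3 The leave-one-out step

Fix $l<m$, and drop the index $l$ from $P,\varphi,\tau,\epsilon$. Take observations $Y_0,\dots,Y_m$ with independent noises, each of precision $\tau/m$. Their total precision is $\tau_{l+1}$.

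The mean of all observations except $Y_i$ has precision $\tau$. Let $P^{(i)}$ be $P$ evaluated with this mean as its observation. Write $y$ for the mean of $Y_1,\dots,Y_m$, and let
$$A_y=v\cdot\nabla_x-\big(f+\tau(x-y)\big)\cdot\nabla_v$$
be the Hamiltonian generator for $\pi_y^\tau$. Then
$$A\varphi=A_y\varphi+\frac\tau m\sum_{i=1}^m(X-Y_i)\cdot\nabla_v\varphi.$$
We make three replacements in this identity.

*First, replace $A_y\varphi$ by $A_yP^{(0)}$.* Apply Lemma 4(b) conditionally on $y$, then Lemma 5. The error is at most $16n\sqrt\tau\,\epsilon$.

*Second, replace $\varphi$ by $P^{(i)}$ in the $i$-th summand.* The vector $X-Y_i\sim N(0,\frac m\tau I)$ is independent of $(X,V)$ and of the other observations. The error in this summand therefore equals
$$\sqrt{\tau/m}\,\|\nabla_v(\varphi-P^{(i)})\|\le\sqrt{n\tau/m}\,\epsilon.$$
These errors add up to at most $\sqrt{mn\tau}\,\epsilon$.

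*Third, replace $f$ by $Q_y$ in $A_yP^{(0)}$.* The error is $(\nabla_vP^{(0)})R$, where $R=f-Q_y$. By Lemmas 6 and 7, $\nabla_vP^{(0)}$ is a matrix of operator norm at most $2m$ plus a matrix of $L^2$ norm at most $2nE+\sqrt n\,\epsilon$. So the event $|R|\le\rho$ contributes at most
$$\rho\,(2m+2nE+\sqrt n\,\epsilon).$$
Given $y$, the event $|R|>\rho$ has probability at most $e^{-p}$. Apply Hölder's inequality conditionally, with exponents $8,8,4$, and use (4) and (5). This event contributes at most
$$e^{-p/8}\rho\,(5n)^{n/2}\sqrt n\,\|P\|\le\rho\,2^{-m}\sqrt d\le\rho E.$$

After the three replacements, we have a polynomial in $(X,V)$ of degree at most $n_{l+1}$, with coefficients depending on $Y_0,\dots,Y_m$. Hence
$$\epsilon_{l+1}\le\rho+\frac{18n\sqrt{m\tau_l}\,\epsilon_l+\rho\,(2m+(2n+1)E)}{B}\le\frac{\epsilon_l}2+\rho(2+E).$$

### B.4 Conclusion

By induction, $\epsilon_l\le2\rho(2+E)$ for all $l\le m$. Thus
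$$E\le\frac\delta{16}(2+E)+\frac\delta8,$$
and so $E\le\delta/2$.

Take $g=Sf$. Lemma 7 gives $\|f-g\|\le\epsilon_0+E\le\delta$. Finally, $T^mg=f-g$, so $\|A^mg\|\le B^m\delta$. ∎

## C Proof of Theorem 2

Let $\delta=\varepsilon/(400\kappa)$. Take the smallest $m$ allowed in Theorem 3, and set $M=\lceil B\rceil$.

Let $w_j$ be the quadrature weights and $p_j$ the Lagrange basis functions, extended by zero outside their blocks. The functions $p_j/\sqrt{w_j}$ are orthonormal in $L^2[0,h]$. With $|z|_w^2=h^{-1}\sum_jw_j|z_j|^2$, Cauchy–Schwarz gives
$$\sup_t|\mathcal T[z](t)-\mathcal T[z'](t)|\le\tfrac14|z-z'|_w.\tag{6}$$
So the node iteration has a unique fixed point $z^*$. Write $\Psi(x,v)=\mathcal T[z^*](h)$. The first Picard increment is at most $|v|/2+|x|/4$. By (6), one step of Algorithm 1 differs from $\Psi(x,v)$ by at most $4^{-\nu}(|x|+|v|)$.

### C.1 Contraction

The following is a collocation analogue of the contraction estimate of Chen and Vempala (2022).

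**Lemma 8.** $|\Psi(x,v)-\Psi(x',v)|\le(1-\frac1{32\kappa})|x-x'|$.

*Proof.* Let $u=x-x'$. Let $u_j$ and $y_j$ be the differences of the fixed-point positions and of their gradients at node $j$. Put $b_j=w_j(h-t_j)>0$, so that $\sum_jb_j=h^2/2$, and let $\mathcal D=\sum_jb_j\langle u_j,y_j\rangle$. Assumption 1 gives
$$\sum_jb_j|y_j|^2\le\mathcal D,\qquad\sum_jb_j|u_j|^2\le\kappa\mathcal D.$$

We have $u-u_j=\sum_ia_{ji}y_i$, where $a_{ji}=\int_0^{t_j}(t_j-s)p_i(s)\,ds$. For $i$ in an earlier block, $0\le a_{ji}=w_i(t_j-t_i)\le b_i$. For $i$ in a later block, $a_{ji}=0$. Within the block of $j$, Bessel's inequality gives $\sum_ia_{ji}^2/w_i\le\Delta^3/3$.

Markov's derivative inequality for the Legendre polynomial gives $h-t_i\ge\Delta/(2m^2)$. Since $M\ge2m$,
$$\sum_i\frac{a_{ji}^2}{b_i}\le\frac{h^2}2+\frac23m^2\Delta^2\le h^2,\qquad\text{so}\qquad|u-u_j|\le h\sqrt{\mathcal D}.$$

The difference of the endpoints is $u-\sum_jb_jy_j$. Its squared norm is at most
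$$|u|^2-2\mathcal D+2h^2\mathcal D+\tfrac{h^2}2\mathcal D\le|u|^2-\mathcal D.$$
The triangle inequality with weights $b_j$ gives $h|u|/\sqrt2\le(\sqrt\kappa+h^2/\sqrt2)\sqrt{\mathcal D}$. Hence $\mathcal D\ge|u|^2/(16\kappa)$. ∎

### C.2 Global error bound

Let $X_t$ be the exact trajectory from $(X,V)\sim\mu$, and put $F(t)=f(X_t)$. On each block, expand $g\circ\Phi_t$ to degree $m-1$ in $L^2(\mu)$. Since $B\Delta\le1$, Theorem 3 shows that $F(t)$ is within $2\delta$ of this polynomial at every time.

Interpolation reproduces the polynomial, and it is an isometry from weighted node values into $L^2[0,h]$. Therefore
$$\Big(\frac1h\int_0^h\|F-\mathcal IF\|^2dt\Big)^{1/2}\le4\delta.$$
Subtract the exact integral equation from (1) and use (6). This bounds both the weighted node error and $\|\Psi(X,V)-X_h\|$ by $4\delta/3$.

Couple Algorithm 1 to the stationary exact chain through the velocities. Let $E_k$ be their $L^2$ distance after $k$ steps. The standard bound $\mathbb E_\pi|X|^2\le\kappa d$ gives $E_0\le\sqrt{\kappa d}$ and
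$$E_{k+1}\le\Big(1-\frac1{32\kappa}\Big)E_k+2\delta+4^{-\nu}\big(E_k+2\sqrt{\kappa d}\big).$$
For a suitable $\nu=O(\ell_\varepsilon)$, the right side is at most $(1-\frac1{64\kappa})E_k+3\delta$. Hence
$$E_N\le e^{-N/(64\kappa)}\sqrt{\kappa d}+192\kappa\delta\le\varepsilon$$
for a suitable $N=O(\kappa\ell_\varepsilon)$. The width $Mm$ has the stated size. ∎

### C.3 The examples

For ridges with Gram matrix $G$, we have $\|D^KU\|_F^2=a^\top G^{\circ K}a$, where $a_i=\phi_i^{(K)}(\theta_i^\top x)$. Since $G$ has unit diagonal, Schur's product theorem gives $\|G^{\circ K}\|_{\rm op}\le\|G\|_{\rm op}$. This proves Remark 2(b).

For a map $F$, let $s_k(F)=\sup_{x,|u|=1}\|D^k\langle u,F(x)\rangle\|_F$. A single layer satisfies $s_k\le k!R^k$ for some constant $R$. Operator norms multiply under tensor products. So a term of Faà di Bruno's formula for $G\circ F$, with blocks of sizes $k_1,\dots,k_j$, is bounded by $s_j(G)\prod_is_{k_i}(F)$.

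Thus $\sum_{k\ge1}s_k(F)t^k/k!$ is dominated coefficientwise by a fixed iterate of $t\mapsto Rt/(1-Rt)$. It follows that $L_F\le|a|K!R_1^K$ for $K\ge3$, where $R_1$ depends only on $R$ and the depth. Taking $K=\lceil\ell_\varepsilon\rceil+2$ proves Remark 2(c).

## D The hard potentials

Appendices D and E use their own notation. Let $b_0$ be a large absolute constant. Fix integers $J\ge2$ and $b_0\le b\le\ell$ such that
$$J(\log\ell+J\log b)\exp\Big(\frac{2J\log(6b)}b\Big)\le10^{-4}\ell.\tag{7}$$
All $o(1)$ terms are uniform in these choices as $d\to\infty$.

### D.1 A test polynomial and a restriction inequality

Define the complex discs $\mathbb D_0=\{|t|\le1/2\}$ and $\mathbb D_1=\{|t-1|\le4b^{-4}\}$.

**Lemma 9.** For every integer $k\ge1$ there is a real polynomial $B_k(t)=\sum_j\beta_jt^j$ of degree at most $16b^3k$, divisible by $t^{8bk}$, with
$$B_k(1)=1,\qquad\sum_j|\beta_j|\le(6b)^{2k},\qquad\sup_{\mathbb D_0}|B_k|\le e^{-5bk},\qquad\sup_{\mathbb D_1}|1-B_k|\le e^{-5bk}.$$

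*Proof.* Define $u$ by
$$1-u(t)=\binom{2b}b^{-1}\sum_{j=-b}^b(-1)^j\binom{2b}{b+j}t^{8bj^2}.$$
Both $u$ and $1-u$ have absolute coefficient sum at most $3b$. Also $t^{8b}$ divides $u$, so $|u|\le3b\,2^{-8b}$ on $\mathbb D_0$.

A difference of order $2b$ annihilates $j^{2r}$ for $r<b$. Hence $1-u$ vanishes to order $b$ at $t=1$. It is bounded by $3eb$ on $|t-1|\le1/(8b^3)$. The Schwarz lemma then gives
$$|1-u|\le3eb(32/b)^b\le2^{-8b}\quad\text{on }\mathbb D_1.$$

Now take
$$B_k=\sum_{j=k}^{2k-1}\binom{2k-1}ju^j(1-u)^{2k-1-j}.$$
The degree, divisibility and coefficient bounds follow directly. Each term contains $u^k$, and each term of the complementary sum $1-B_k$ contains $(1-u)^k$. So both suprema are at most $(24b\,2^{-8b})^k\le e^{-5bk}$. ∎

Let $S$ have density proportional to $e^{-s^{1/16}}$ on $[1,\infty)$, and put $\mathcal C(t)=\mathbb Ee^{S(t-1)}$. This is a probability generating function. Call a smooth function *Gevrey* if its $j$-th derivative is bounded by $C^{j+1}(j!)^2$ for every $j$. Compactly supported Gevrey cutoffs exist.

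**Lemma 10.** Let $t(x,y)=e^{-\gamma|x-y|^2}$ with $\gamma>0$. Take a point $w$ and at most $q$ points $y_a$. Put $t_a=t(w,y_a)$, $t_{aa'}=t(y_a,y_{a'})$ and $\Gamma=[t_{aa'}^j\mathcal C(t_{aa'})]$, for any $j\ge1$.

Suppose each $t_a$ lies in $[0,\frac14]\cup[1-b^{-4},1]$. On each of the discs $\mathbb D_0,\mathbb D_1$ that contains some $t_a$, suppose $\mathcal K$ is holomorphic and within $\epsilon$ of a constant. Then for every real vector $\alpha$,
$$\Big|\sum_a\alpha_at_a\mathcal K'(t_a)\Big|\le\epsilon e^b\sqrt{q\,\alpha^\top\Gamma\alpha}.$$

*Proof.* A correlation matrix $G=[\langle u_a,u_{a'}\rangle]$ of size at most $q$ satisfies $G\circ G\succeq\mathbf 1\mathbf 1^\top/q$ (Vybíral, 2020). To see this, compare the trace and the Frobenius norm of $\sum_a\alpha_au_au_a^\top$, which has rank at most $q$.

Represent the kernel $t$ by unit feature vectors $v_a$ and $v_w$. Let $v_a^\perp$ be the component of $v_a$ orthogonal to $v_w$. Then
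$$t_{aa'}^je^{s(t_{aa'}-1)}=e^{-s(t_a-t_{a'})^2/2}\cdot\Big(t_{aa'}^je^{-s|v_a^\perp-v_{a'}^\perp|^2/2}\Big).$$
The bracket is the entrywise square of a correlation matrix. Apply Schur's product theorem and average over $s=S$ to obtain
$$q\,\alpha^\top\Gamma\alpha\ge\int\Big|\sum_a\alpha_ae^{i\xi t_a}\Big|^2\varrho(\xi)\,d\xi,$$
where $\varrho$ is the density of $\sqrt S\,N(0,1)$. Restricting to $S\in[1+\xi^2,2+\xi^2]$ shows that $\varrho(\xi)\ge ce^{-2|\xi|^{1/8}}$.

Multiply $t\mathcal K'(t)$ by Gevrey cutoffs, scaled to be supported in $|t|\le1/3$ and $|t-1|\le2b^{-4}$ as needed. This gives a function $\Theta$ with $\Theta(t_a)=t_a\mathcal K'(t_a)$. Cauchy's estimates give $|\Theta^{(r)}|\le\epsilon(Cb^4)^{r+1}(r!)^2$. Integrating by parts and optimizing $r$ yields
$$|\widehat\Theta(\xi)|\le C\epsilon b^4e^{-c\sqrt{|\xi|}/b^2}.$$
Hence $\int|\widehat\Theta|^2/\varrho\le\epsilon^2e^{Cb^{2/3}}$. Fourier inversion and Cauchy–Schwarz finish the proof. ∎

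### D.2 Construction

Set
$$n=\lfloor d^{1/4}\rfloor,\qquad\Omega=\ell^{15}b^{3J},\qquad\Lambda=\Omega^3,\qquad a_1=\sqrt n/\Lambda.$$
For $i=1,\dots,J$, define successively
$$L_i=\log\frac{\sqrt n}{a_i},\qquad k_i=\lceil L_i/b\rceil,\qquad\eta_i=\Big(\sum_j|\beta_{ij}|\Big)^{-1},\qquad\theta_i=\frac{\eta_ia_i}2,\qquad a_{i+1}=\frac{\theta_i}\Lambda,$$
where $\beta_{ij}$ are the coefficients of $B_{k_i}$. Lemma 9 gives
$$L_{i+1}\le\Big(1+\frac{2\log(6b)}b\Big)L_i+2\log\Lambda.$$
By (7), $L_{J+1}\le\frac14\log n$. Consequently
$$\Lambda\le n^{1/4}\le\theta_i\le a_i,\qquad k_i\le\ell,\qquad J\le\ell.\tag{8}$$

On $\mathbb R^n$, define
$$\omega_i=\ell b^{3(J-i)},\qquad r_i=\sqrt n/\omega_i,\qquad t_i(x,y)=e^{-|x-y|^2/(2r_i^2)}.$$
Take independent centered Gaussian fields $F_i,F_i'$ with covariance $t_i^{8bk_i}\mathcal C(t_i)$, and $G_{ij}$ with covariance $t_i^j$. All their spectral moments are finite, so they have smooth versions. Put
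$$H_i=\frac{F_i+\sum_j\sqrt{\eta_i|\beta_{ij}|}\,G_{ij}}{\sqrt2},\qquad T_i=\frac{F_i'+\sum_j\operatorname{sgn}(\beta_{ij})\sqrt{\eta_i|\beta_{ij}|}\,G_{ij}}{\sqrt2}.$$
Both have variance one, and $\operatorname{Cov}(T_i(x),H_i(y))=\eta_iB_{k_i}(t_i(x,y))/2$.

Fix three Gevrey functions:

- $\chi$ takes values in $[0,1]$, is positive exactly on $(\frac12,4)$, and equals 1 on $[1,2]$;
- $g$ takes values in $[0,1]$, is positive exactly on $(-\frac12,\frac12)$, and equals 1 on $[-\frac14,\frac14]$;
- $\sigma$ is odd, equals the identity on $[-1,1]$, and satisfies $|\sigma(s)|\le\min\{|s|,2\}$.

Define
$$A_i(x)=\chi\Big(\frac{|x|^2}n\Big)\prod_{j<i}g\Big(1+\frac{T_j(x)}{\theta_j}\Big),\qquad W=\sum_{i=1}^JA_i\,\Lambda a_i^2\,\sigma\Big(\frac{H_i}{\Lambda a_i}\Big).$$
The potential on $\mathbb R^d$ is
$$U(x)=\tfrac38|x|^2+W(x_1,\dots,x_n).$$
From now on, we identify a point with its first $n$ coordinates. Call $x$ *$i$-active* if $A_i(x)>0$.

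### D.3 Derivative bounds

**Lemma 11.** With probability $1-o(1)$, for all $x$ and all $2\le k\le\ell$,
$$\|D^kW\|_{\rm tsr}\le\tfrac14,\qquad\|D^kW\|_F\le d^{1/4}(\ell^{20}b^{3J})^k.$$

*Proof.* Let $F$ be $H_i$ or $T_i$, and let $1\le k\le\ell+1$. The covariance of $F$ is $\sum_jp_jt_i^j$ for a probability vector $(p_j)$, and $\sum_jp_jj^k\le\ell^{17k}$. This follows from $\deg B_{k_i}\le16\ell^4$, from $\mathbb ES^k\le(Ck)^{16k}$, and from the bound $(s+k)^k$ on the $k$-th moment of a Poisson variable of mean $s$.

The spectral measure of $t_i^j$ is the law of $\omega_i\sqrt{j/n}\,Z$, with $Z\sim N(0,I_n)$. For a tensor $\mathsf A$ of unit Frobenius norm, Wick's formula gives
$$\mathbb E\langle Z^{\otimes k},\mathsf A\rangle^2\le(2k)^kn^{\lfloor k/2\rfloor}.$$
Put $\omega=\ell^{10}\omega_1$. For such $\mathsf A$ and any unit vector $u$, we obtain at each point
$$\mathbb E\|D^kF\|_F^2\le\omega^{2k},\qquad\mathbb E\langle D^kF,\mathsf A\rangle^2\le\frac{\omega^{2k}}n,\qquad\mathbb E\langle D^kF,u^{\otimes k}\rangle^2\le\frac{\omega^{2k}}{n^k}.$$

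Take $p=n\ell$. By Gaussian concentration, $\|D^kF(x)\|_F$ has $L^p$ norm at most $C\sqrt\ell\,\omega^k$. A symmetric tensor attains its spectral norm on the diagonal. Using a $1/(2k)$-net of the sphere, $\|D^kF(x)\|_{\rm tsr}$ therefore has $L^p$ norm at most $C\sqrt{\ell n}\,(\omega/\sqrt n)^k$.

To pass to suprema, let $\phi\ge0$ be locally Lipschitz, and average
$$\phi(x)\le\phi(x+u/\omega)+\omega^{-1}\int_0^1|\nabla\phi(x+su/\omega)|\,ds$$
over $u$ in the unit ball. Since $(3\sqrt n\,\omega)^{n/p}\le e$, Hölder's inequality gives
$$\sup_{|x|\le2\sqrt n}\phi\le C\big(\|\phi\|_{L^p}+\omega^{-1}\|\nabla\phi\|_{L^p}\big).$$
Here the norms use normalized volume on the ball of radius $3\sqrt n$.

Apply this to both norms of $D^kF$, take expectations, and use Markov's inequality with $\Omega\ge\ell^4\omega$. With probability $1-o(1)$, simultaneously for all $2J$ fields, all $1\le k\le\ell$ and all $|x|\le2\sqrt n$,
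$$\|D^kF\|_F\le\Omega^k,\qquad\|D^kF\|_{\rm tsr}\le\sqrt n\,(\Omega/\sqrt n)^k.\tag{9}$$

Fix $i$ and put $s=\Lambda a_i$. Then $\Lambda\le s\le\sqrt n$, and $s\le\theta_j$ for $j<i$. The $i$-th term of $W$ is $s^2/\Lambda$ times a product of at most $J+1$ Gevrey functions. By (9), and directly for $|x|^2/n$, the $k$-th derivative of each argument has Frobenius norm at most $\Omega^k$ and spectral norm at most $(\Omega/s)^k$.

Faà di Bruno's formula contributes a factor at most $(Ck^3J)^k\le\ell^{5k}$. So the two norms of the $k$-th derivative of this term are at most
$$\frac n\Lambda(\ell^5\Omega)^k\qquad\text{and}\qquad\frac{s^2}\Lambda\Big(\frac{\ell^5\Omega}s\Big)^k\le\frac{\ell^{10}}\Omega,$$
respectively. Sum over $i$. ∎

On this event $U$ satisfies Assumption 1 with $\kappa=2$, because $W$ vanishes near the origin.

### D.4 The target passes every test

Let $\mathcal G$ be the set of $x$ such that $n\le|x|^2\le2n$ and, for all $i$,
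$$|H_i(x)+a_i|\le a_i,\qquad|T_i(x)+\theta_i|\le\theta_i/4.$$

**Lemma 12.** $\pi(\mathcal G)\to1$ in probability.

*Proof.* Let $\gamma=N(0,\frac43I_n)$, $\mathcal H=\sum_ia_iH_i$ and $v=\sum_ia_i^2=o(n)$. Define
$$Z=e^{-v/2}\!\int e^{-W}d\gamma,\qquad Z_0=e^{-v/2}\!\int e^{-\mathcal H}d\gamma,\qquad Z_1=e^{-v/2}\!\int_{\mathcal G}e^{-\mathcal H}d\gamma.$$
On $\mathcal G$ we have $W=\mathcal H$. So $Z_1\le\min\{Z,Z_0\}$ and $\pi(\mathcal G)=Z_1/Z$.

Integrate out the levels from $J$ down to 1. Since $\sigma$ is odd, level $i$ contributes at most $\mathbb E\cosh(a_iH_i)=e^{a_i^2/2}$. Hence $\mathbb EZ\le1=\mathbb EZ_0$.

Tilting by $e^{-\mathcal H(x)-v/2}$ moves the means of $H_i(x)$ and $T_i(x)$ to $-a_i$ and $-\theta_i$, and keeps their variances. By (8) and concentration of $|x|^2$ under $\gamma$, we get $\mathbb EZ_1=1-o(1)$.

Finally,
$$\mathbb EZ_0^2=\iint e^{\operatorname{Cov}(\mathcal H(x),\mathcal H(y))}\,d\gamma(x)\,d\gamma(y).$$
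When $|x-y|^2\ge n$, the covariance is at most $ve^{-\ell^2/2}=o(1)$. The remaining pairs have mass at most $e^{-cn}$ and covariance at most $v$. So $\mathbb EZ_0^2\to1$. It follows that $Z_0$, $Z_1$ and $Z$ all tend to 1 in probability. ∎

## E Algorithms fail the last test

Consider an algorithm making at most $2^{J-1}$ queries. Count its output as one further query, giving $y_1,\dots,y_q$ with $q<2^J$.

**Lemma 13.** With probability $1-o(1)$, for every $1\le i\le J$ and every $(i+1)$-active query $w$, there is an earlier query $y$ of one of two kinds:

(A) $y$ is $(i+1)$-active and $|y-w|<2r_i$;

(B) $y$ is $i$-active and $r_i/b^2<|y-w|<2r_i$.

*Proof.* Fix $i$. Condition on the algorithm's randomness and on all other levels.

*What is revealed.* A nonnegative smooth function has zero gradient wherever it vanishes. So a query that is not $i$-active reveals nothing about level $i$. At an $i$-active query, reveal first the values of $H_i$ and $T_i$. Then reveal $\nabla H_i$, and also $\nabla T_i$ if the query is $(i+1)$-active. This information determines the oracle's reply.

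*Conditioning.* Orthonormalize the observed Gaussian functionals in order. Each is chosen using only earlier observations, so the resulting innovations are independent standard normals. Given them, $T_i(w)$ is its projection onto the observed span plus a centered Gaussian of variance at most one.

At step $s$, let $E_s=\operatorname{span}(y_1,\dots,y_s)$. Suppose $F,F'\in\{H_i,T_i\}$ have cross-covariance $\mathcal K(t_i)$. For $z,z'\perp E_s$ and $a,a'\le s$, writing $t=t_i(y_a,y_{a'})$,
$$\operatorname{Cov}\big(\partial_zF(y_a),\partial_{z'}F'(y_{a'})\big)=r_i^{-2}\,t\mathcal K'(t)\,\langle z,z'\rangle.\tag{10}$$
These perpendicular derivatives are uncorrelated with the values, and with the derivatives along $E_s$, at $y_1,\dots,y_s$. Thus the innovations of step $s$ split into two groups:

- at most $2s+2$ scalars, from values and derivatives along $E_s$;
- at most two standard Gaussian vectors $\zeta\in E_s^\perp$.

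By the product form of (10), each such $\zeta$ represents a family of functionals
$$z\mapsto r_i\sum_{a\le s}\big(\alpha_a^H\partial_zH_i(y_a)+\alpha_a^T\partial_zT_i(y_a)\big),\qquad z\in E_s^\perp.$$
The coefficients are supported on the revealed gradients and have unit norm for the Gram matrix with entries $t\mathcal K'(t)$.

Let $\Gamma$ be the matrix of Lemma 10 with $j=8bk_i$. The independent components $F_i,F_i'$ imply that $\alpha^H$ and $\alpha^T$ each satisfy $\alpha^\top\Gamma\alpha\le2$. Here we use that $t(t^j\mathcal C)'-t^j\mathcal C$ has nonnegative coefficients.

*A good event.* Take a union bound over levels and queries. With probability $1-o(1)$, every scalar innovation and every residual is at most $\ell$ in absolute value, and every $\zeta$ satisfies $|\zeta|\le2\sqrt n$. There are at most $4q^2$ scalar innovations per level. By Bessel's inequality, they and the residual together contribute at most $3q\ell=o(\theta_i)$ to $T_i(w)$.

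*The perpendicular contribution.* Put $t_a=t_i(w,y_a)$. Since $\zeta\perp y_a$ for $a\le s$, the contribution of $\zeta$ to $T_i(w)$ is
$$\frac{\langle w,\zeta\rangle}{r_i}\sum_{a\le s}\big(\alpha_a^Ht_a\mathcal K_{TH}'(t_a)+\alpha_a^Tt_a\mathcal K_{TT}'(t_a)\big),\tag{11}$$
where $\mathcal K_{TH}=\eta_iB_{k_i}/2$ and $\mathcal K_{TT}$ is the covariance function of $T_i$.

Suppose neither (A) nor (B) holds. Then every revealed $\nabla H_i(y_a)$ has $t_a\le1/4$ or $t_a\ge1-b^{-4}$. Every revealed $\nabla T_i(y_a)$ has $t_a\le1/4$.

By Lemma 9, $\mathcal K_{TH}$ is within $\eta_ie^{-5bk_i}$ of a constant on each disc. On $\mathbb D_0$ we also have $|\mathcal K_{TT}|\le2^{-8bk_i}\le\eta_ie^{-5bk_i}$. Apply Lemma 10 and use $|w|\le2\sqrt n$. The at most $2q$ terms (11) have total size at most
$$Cq^{3/2}\omega_i\sqrt n\,\eta_ie^{-4bk_i}\le Cq^{3/2}\omega_i\sqrt n\,\eta_i\Big(\frac{a_i}{\sqrt n}\Big)^4\le\frac{Cq^{3/2}\omega_i}{\Lambda^3}\,\theta_i=o(\theta_i).$$
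Hence $|T_i(w)|=o(\theta_i)$. But an $(i+1)$-active point has $|T_i(w)|>\theta_i/2$, a contradiction. ∎

**Lemma 14.** On the event of Lemma 13, no query is $(J+1)$-active.

*Proof.* Let $R_i=4\sum_{j\le i}r_j$. We show by induction that every $(i+1)$-active query $w$ has at least $2^i$ distinct queries within distance $R_i$. The case $i=0$ is immediate.

Starting from $w$, follow alternative (A) backwards in time. Stop when (B) holds, or when the distance from $w$ first reaches $2r_i$. Either way, we find two $i$-active queries within $4r_i$ of $w$ and more than $r_i/b^2$ apart.

Since $R_{i-1}\le8r_i/b^3<r_i/(2b^2)$, the balls of radius $R_{i-1}$ around these two queries are disjoint. Each contains $2^{i-1}$ queries, which completes the induction. A $(J+1)$-active query would therefore force $q\ge2^J$. ∎

Combine Lemmas 11, 12 and 14 and average over the fields. Some realization satisfies (9) and the conclusion of Lemma 11, has $\pi(\mathcal G)\ge0.9$, and makes the output $(J+1)$-active with probability at most $0.1$.

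By (8) and (9), every point within distance 10 of $\mathcal G$ is $(J+1)$-active. On this realization the algorithm therefore has
$$\text{total variation error}\ \ge0.8\qquad\text{and}\qquad W_2\text{ error}\ \ge8.\tag{12}$$

## F Proof of Theorem 1

**(a)** Apply Theorem 2 with $\kappa=2$, $L_F=\sqrt d$ and $\varepsilon=1/(100\sqrt d)$. Add $N(0,s^2I)$ to the output, where $s=1/(10\sqrt d)$. The result is within $\varepsilon/(2s)=1/20$ of $\pi*N(0,s^2I)$ in total variation.

Since $\mathbb E_\pi\nabla U\nabla U^\top=\mathbb E_\pi\nabla^2U\preceq I$, translating $\pi$ by $z$ changes it by at most $|z|/2$ in total variation. So the convolution changes $\pi$ by at most $1/20$. The algorithm uses $O(\ell^2)$ rounds of width $O(\ell^7d^{1/(K-1)})$.

**(b)** Choose
$$J=\left\lfloor c_1\min\left\{\sqrt{\frac\ell{\log\ell}},\ \frac\lambda{\log(\lambda/\log\ell)}\right\}\right\rfloor,\qquad b=\left\lceil b_0\Big(2+\frac J{\log\ell}\Big)^2\right\rceil,$$
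with $c_1$ a small absolute constant. Since $\lambda\ge160\log\ell$, we have $J\to\infty$. Also $b\le\ell$ for large $d$.

We check (7) in two cases. If $J\le\ell^{1/8}$, the exponential factor is at most $\sqrt\ell$ for large $b_0$, and the left side is $o(\ell)$. If $J>\ell^{1/8}$, the exponential factor is $1+o(1)$, and the left side is at most $Cc_1^2\ell$.

Next, $\log b\le C\log(\lambda/\log\ell)$, so $3J\log b\le\lambda/8$ when $c_1$ is small. Therefore
$$K(20\log\ell+3J\log b)\le\ell/4.$$
By Lemma 11, the potential in (12) lies in $\mathcal U_K(d)$. So more than $2^{J-1}$ queries are necessary in either metric.

**(c)** Suppose $K\ge a\ell/\log\ell$ for some fixed $a>0$. Apply (a) at order $\min\{K,\lfloor\ell\rfloor\}$. This gives $O(\ell^2)$ rounds and polylogarithmic width, hence near-linear space.

Conversely, suppose the lower limit is zero. Then $u=\lambda/\log\ell\to\infty$ along a subsequence. Along it, (b) gives
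$$\frac{\log Q_K(d)}{\log\ell}\ge c\min\Big\{\frac{\sqrt\ell}{(\log\ell)^{3/2}},\ \frac u{\log u}\Big\}\longrightarrow\infty.$$

**(d)** Take $J=\lfloor c_1\sqrt{\ell/\log\ell}\rfloor$, with $b$ given by the same formula. Condition (7) holds as before. The spectral bounds of Lemma 11 hold up to order $\ell$, and (12) applies. ∎
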